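# Necessary and Sufficient Stability for Exact Federated Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact federated unlearning requires that, after a sample or a client is deleted, the whole system be distributed as if it had been trained without it. Tao et al. obtained this guarantee from total variation (TV) stability. They asked whether TV-stability is necessary and whether it is the best stability measure. We answer both questions for methods that remain efficient when the learned model is afterwards fine-tuned as a black box. For every learning task, a method that spends a fraction $\rho$ of the retraining rounds on each deletion yields a learner with TV-stability $\tilde O(\rho)$ in the amortized sense and $\tilde O(\sqrt\rho)$ in the worst case. This holds whatever the method stores. The amortized bound has a matching converse, and the square root cannot be removed. We then show that communication efficiency alone produces stability. After constant-rate subsampling, every federated protocol, for any loss, can be exactly unlearned with re-computation probability $O(\sqrt{C/n})$ on a random request. Here the target is one of $n$ samples or clients handled by a party that sends $C$ bits. For memoryless protocols, a new selection rule gives nearly the same bound on every request. We prove lower bounds that match both results up to logarithmic factors.

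## 1 Introduction

In federated learning (FL), a server trains a model with clients who keep their own data. A client may later withdraw a sample or leave altogether. Retraining honors such a request, but it repeats all the communication. Tao et al. [1] proposed `FATS`, which subsamples so sparsely that a given target is unlikely to have been used, and restarts training only if it was. Their design principle is TV-stability: a deletion should barely change the distribution of the algorithm's state. Three questions remain.

(I) *Is TV-stability necessary?* An unlearning method may keep checkpoints, sketches, coded summaries and partly trained spare models. These might let it move quickly between very different outputs.

(II) *Is it the right measure?* Even if some stability is necessary, the worst-case TV distance need not determine the cost. Both (I) and (II) are posed in [1, Section 3.3].

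(III) *How is it related to communication?* In `FATS`, communication is saved by local steps, while stability comes from leaving most of the data unused. One would prefer to make a given FL algorithm unlearnable while it still uses most of its data.

**Our Contributions.** We address these questions without assumptions on the loss.

(I) We prove that TV-stability is necessary for black-box exact unlearning (Theorem 1). Some qualification is unavoidable, since an exact sum is not TV-stable and can be unlearned by subtraction. We ask that the savings survive when the model is passed to $R$ rounds of fine-tuning that can only be evaluated by running them. If a scheme makes at most $Q$ evaluations per call and needs $\rho R$ expected rounds per deletion, we extract a learner with TV-stability $O(\sqrt\rho\log(Q/\rho))$. Its output is acceptable for a dataset that omits $O(1/\rho)$ items.

(II) We show that *amortized* TV-stability characterizes the amortized cost in this model, up to a factor $O(\log Q)$ and the same omitted items. Worst-case TV-stability does not. We construct a task on which the two quantities are $\tilde O(1/n)$ and $\tilde\Theta(1/\sqrt n)$ (Theorem 5).

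(III) We prove that low communication implies cheap exact unlearning. Consider $M$ clients with $N$ samples each, where a client uploads $C_\uparrow$ bits and the server broadcasts $C_\downarrow$ bits. After constant-rate subsampling, a random sample or client request triggers re-computation with probability $O(\sqrt{C_\uparrow/N})$ or $O(\sqrt{C_\downarrow/M})$, respectively (Theorem 2). Theorem 3 treats worst-case requests. Theorems 4 and 5 give the lower bounds.

## 2 Related Work

**Machine unlearning.** Early exact methods use sums [2] or shards [3]. Ullah et al. [4] introduced TV-stability to unlearning and proved accuracy lower bounds for TV-stable convex learners. Those bounds do not constrain other unlearning methods. For $T$ adaptive linear queries, Ullah and Arora [5] obtain relative unlearning cost $O(\rho\sqrt T)$ from a $\rho$-TV-stable learner, and $\tilde O(\rho)$ for prefix sums. Nguyen-Tang and Arora [6] note that structured problems can avoid TV-stability and ask whether other mechanisms give better trade-offs. We know of no earlier reduction from general exact unlearning schemes to stable learners.

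**Federated unlearning.** Besides `FATS`, exact methods exist for zeroth-order optimization, through subsampling and Gaussian noise [7], and for ridge regression, through additive statistics [8]. Each is designed around a particular learner. Theorem 2 applies to arbitrary protocols.

**Stability from black boxes.** It is known that low mutual information gives average-case stability and generalization [9, 10]. Soloff, Barber and Willett [11] show that bagging stabilizes any bounded algorithm on average, but not in the worst case. Theorem 2 turns this phenomenon into an interactive protocol whose entire state is exactly unlearned. Linder et al. [12] privately evaluate a real-valued black box, with accuracy measured by the range of its values on large subsets. Our selection rule returns one of those values exactly and needs no order on the outputs. It provides stability rather than privacy.

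**Techniques.** Our rollback procedure is the block verification algorithm of Sun et al. [13], designed for speculative decoding. We observe that a single party can run it, and we bound its cost by stability. We also borrow the splitting of a chain between two machines [14], random radii with harmonic sums [15], extremal length [16], and fingerprinting [19]. The construction for Theorem 5 is inspired by homology covers [17] and random labellings of expanders [18].

## 3 Preliminaries

### 3.1 Federated Learning

A *protocol* runs for $R$ rounds. In each round, every client sends a message to the server, and the server then broadcasts a message. The model is a function of the broadcasts. Messages have prescribed lengths, totalling at most $C_\uparrow$ bits per client and $C_\downarrow$ bits for the server.

Parties may use private coins, private memory and unlimited local computation. Their code is defined for all datasets and all incoming messages. Hyperparameters do not change with deletions, and parties learn about each other only through messages.

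A protocol is *memoryless* if each upload is a function of the local dataset and the past broadcasts, and each broadcast is a function of the current uploads and the past broadcasts. These functions may use stored seeds drawn independently of the data. Examples are quantized `FedAvg` and its variants with median or majority aggregation.

### 3.2 Federated Unlearning and TV-Stability

We treat both levels of unlearning together. An *item* is a labelled sample or a labelled client. A dataset $D$ is a finite set of items, and $D-i$ means $D\setminus\{i\}$. The *state* is the model together with everything that any party retains.

**Definition 1 (Exact unlearning [1, 4]).** A learning algorithm $\mathcal L$ and an unlearning algorithm $\mathcal U$ are *exact* if $\mathcal U(\mathcal L(D),i)$ and $\mathcal L(D-i)$ have the same state distribution for every $D$ and $i\in D$.

Requests are chosen independently of the algorithms' coins, so exactness extends to sequences of requests.

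**Definition 2 (TV-stability).** A learner with output distributions $\pi_D$ is *$\rho$-TV-stable* if $\operatorname{TV}(\pi_D,\pi_{D-i})\le\rho$ for all $D$ and $i\in D$. Its *amortized* TV-stability along a deletion sequence is the average of these distances over the sequence.

We write $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ for the Hellinger distance. We use $h^2=2-2\sum\sqrt{PP'}$, $\operatorname{TV}\le h$ and $h^2\le\mathrm{KL}$.

### 3.3 Black-Box Fine-Tuning

A *task* assigns to each dataset a set $\mathcal G(D)$ of acceptable models in a finite set $\Theta$. Its relaxation with *slack* $w$ is
$$\mathcal G_w(D)=\bigcup\{\mathcal G(B):B\subseteq D,\ |D\setminus B|\le w\}.$$
For example, let $\mathcal G(D)$ consist of the quantized models whose empirical gradient has norm at most $\epsilon$. For $G$-Lipschitz losses, the models in $\mathcal G_w(D)$ then have gradient norm at most $\epsilon+2Gw/|D|$.

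Fine-tuning starts from a model $\theta$ and passes through *keys* $z_0(\theta)=0$ and $z_1(\theta),\dots,z_R(\theta)\in\{0,1\}^\ell$. The keys are accessible only through queries. The query $(\theta,j,z)$ returns $z_j(\theta)$ if $z=z_{j-1}(\theta)$, and nothing otherwise.

Two additional clients, who never leave, make the queries: one for odd $j$ and one for even $j$. In a round, each of them queries adaptively, and then all parties exchange arbitrary messages. Computation and communication that involve no query are free.

**Definition 3 (Black-box scheme).** A *scheme* is a pair $(\mathcal L,\mathcal U)$, defined on datasets with between $n/2$ and $n$ items, that is exact for every choice of keys and makes at most $Q\ge1$ queries per call. Its output is *correct* if it is $(\theta,z_R(\theta))$ for some $\theta\in\mathcal G(D)$. Its *cost* $\rho(D,i)$ is the expected number of rounds used to delete $i$ from $D$, divided by $R$.

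Probabilities are over the coins and independent uniform keys. We assume $n\ge8$ and $2^\ell\ge n^{n+3}Q|\Theta|$, and we set $\lambda=2+\ln Q$.

**Remark 1.** Federated gradient descent on smooth non-convex losses realizes this stage. Choose points $y(\theta,j,z)$ with pairwise distances in $[1,2]$, and write $y_j^\theta=y(\theta,j,z_j(\theta))$. Let $\chi$ be a smooth radial bump that equals $1$ near the origin and vanishes beyond radius $1/3$. Give the two clients the odd and even terms of
$$\sum_{\theta}\sum_{j=1}^R\chi(y-y^\theta_{j-1})\,\langle y-y^\theta_{j-1},\,y^\theta_{j-1}-y^\theta_j\rangle .$$
The supports are disjoint, so both losses are $O(1)$-smooth. A unit gradient step on their sum maps $y^\theta_{j-1}$ to $y^\theta_j$. One key query suffices to evaluate either loss and its gradient at any point.

## 4 Our Algorithms

### 4.1 From an Unlearning Scheme to a Stable Learner

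It is hard to say what an arbitrary encoded state knows about a model. Algorithm 1 instead measures how soon some sequence of deletions makes the scheme output that model. This depends on the past only through the state, so exactness applies to it.

> **Algorithm 1: `Extract`$(D,w)$**
> 1. Draw the keys and compute $S_\varnothing=\mathcal L(D)$.
> 2. Build the tree of all deletion sequences $u$ that leave at least $n/2$ items. Set $S_{ui}=\mathcal U(S_u,i)$, with fresh coins at every node.
> 3. Let $r(u)$ be the total number of unlearning rounds along $u$, and let $d(u)=r(u)/R+|u|/w$.
> 4. Let $\Lambda_t$ be the set of models appearing in correct outputs at nodes with $d(u)\le t$.
> 5. Draw $t$ uniformly from $[0,1)$. Return a uniform element of $\Lambda_t$, or $\bot$ if it is empty.

We denote the output distribution by $\mu_D$.

### 4.2 Making a Protocol Stable

The first transformation applies to any protocol $\mathcal A$. Unlike `FATS`, it does not record which items were used.

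> **Algorithm 2: `Sub`$(\mathcal A,\gamma_S,\gamma_C)$**
> 1. Each client privately keeps each of its samples independently with probability $\gamma_S$.
> 2. The server privately keeps each client independently with probability $\gamma_C$.
> 3. All clients run $\mathcal A$ on their kept samples. The server ignores the clients it did not keep.
> 4. Each party stores the messages it sent and received, and erases its coins and private memory.

For worst-case requests we need a different rule. Let $\varphi$ map finite sets of items to a finite set $Y$, and let
$$Y_w(D)=\{\varphi(B):B\subseteq D,\ |D\setminus B|\le w\}.$$
Algorithm 3 spreads weight over $Y$ while requiring that every subset of $D$ can account for enough of it.

> **Algorithm 3: `Select`$(\varphi,D,w)$**
> 1. Set $\kappa=(2/w)\ln(2w|Y|)$.
> 2. For $B\subseteq D$, let $u_B(y)=\max\{e^{\kappa|A|}:A\subseteq B,\ \varphi(A)=y\}$, with $\max\varnothing=0$.
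> 3. Let $v_D$ be the point of least Euclidean norm in
> $$\mathcal K_D=\{v\in\mathbb R_{\ge0}^Y:\langle v,u_B\rangle\ge e^{2\kappa|B|}\text{ for all }B\subseteq D\}.$$
> 4. Return $y\in Y_w(D)$ with probability proportional to $v_D(y)^2$.

For a memoryless $\mathcal A$, the protocol `Sel`$(\mathcal A,w_S,w_C)$ produces each message by applying `Select` to the function that defines that message. A client's items are its samples, with slack $w_S$. The server's items are the current labelled uploads, with slack $w_C$. Only messages and the seeds of $\mathcal A$ are stored.

### 4.3 The Unlearning Algorithm

List the messages as $y=(y_1,\dots,y_T)$. The event that a given prefix occurs is an intersection of events, each involving one party's coins. Conditioned on the prefix, the parties' coins are therefore independent. It follows that the speaker can compute the conditional distribution $p_t=p_t(\cdot\mid y_{<t})$ from its own data and stored messages. It can also resume from any prefix.

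The *holder* of a target sample is its client, and the holder of a target client is the server. Let $P$ and $P'$ be the transcript distributions before and after the deletion, with conditionals $p_t$ and $p'_t$. For a client request, define $P'$ by letting the target keep speaking while the server ignores it. Erasing its messages then gives exactly the run without it, so those messages need never be generated. In both cases $p_t=p'_t$ unless the holder speaks.

> **Algorithm 4: `Rollback`** (after [13])
> 1. Set $a_0=1$ and, for $t=1,\dots,T$,
> $$a_t=\min\Big\{1,\ a_{t-1}\frac{p'_t(y_t)}{p_t(y_t)}\Big\},\qquad b_t=\sum_x\big(a_{t-1}p'_t(x)-p_t(x)\big)_+ .$$
> 2. With probability $a_T$, keep the transcript and go to step 5.
> 3. Otherwise scan $t=T,\dots,1$, stopping at $t$ with probability $b_t/(1-a_{t-1}+b_t)$, where $0/0=0$.
> 4. Keep $y_{<t}$, draw a new $y_t$ from $(a_{t-1}p'_t-p_t)_+/b_t$, and resume training without the target.
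> 5. Erase the target, its messages if it is a client, and all temporary values.

If $P'(y_{<t})=0$, then $a_{t-1}=0$ and $p'_t$ may be chosen arbitrarily. When another party speaks, $a_t=a_{t-1}$ and $b_t=0$. Hence the holder runs steps 1–3 alone. We write $\sigma_i=1-\mathbb E a_T$ for the probability that request $i$ causes re-computation.

## 5 Main Results

### 5.1 Necessity of TV-Stability

The extracted learner moves little under a deletion, apart from the change in a bounded potential. The proofs for this part are in Appendix A.

**Lemma 1.** For every scheme and every integer $1\le w\le n$, the distribution $\mu_D$ is supported on $\mathcal G_w(D)\cup\{\bot\}$. Moreover, $\mu_D(\bot)$ is at most the probability that $\mathcal L(D)$ is incorrect. There is a function $\Psi$ with values in $[0,\lambda]$ such that
$$\operatorname{TV}(\mu_D,\mu_{D-i})\le\lambda\rho(D,i)+\frac{\lambda+1}{w}+\Psi(D)-\Psi(D-i).\tag{1}$$

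**Theorem 1.** Suppose a task has a scheme that is correct with probability at least $3/4$ on every dataset and has cost at most $\rho$ on every request. Let $w\le\min\{n,1/\rho\}$ be a positive multiple of $8$.

(a) The learner $\mu$ satisfies $\mu_D(\mathcal G_w(D))\ge3/4$. Along every sequence $D_0\supset\dots\supset D_k$ of single deletions with sizes in $[n/2,n]$,
$$\sum_{j=1}^k\operatorname{TV}(\mu_{D_{j-1}},\mu_{D_j})\le\frac{3\lambda k}{w}+\lambda .$$

(b) There is a learner $\pi$ with $\pi_D(\mathcal G_{2w}(D))=1$ such that, whenever $3n/4\le|D|\le n$ and $i\in D$,
$$\operatorname{TV}(\pi_D,\pi_{D-i})=O\Big(\frac{\ln(Qw)}{\sqrt w}\Big).$$

**Remark 2.** For $1/n\le\rho\le1/8$, taking $w=\Theta(1/\rho)$ gives the bounds in the introduction. We add three observations.

(I) Part (a) has a converse. Given a learner, store its model and the fine-tuned result. On a request, update the model by a maximal coupling, and fine-tune again only if the model changed. This scheme has $Q=R$, and its cost is exactly the TV distance. So, up to the slack, no use of stored information beats stability followed by retraining by more than an amortized factor $O(\log Q)$.

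(II) The stability bounds do not depend on $|\Theta|$, on the dimension, or on the size of the state.

(III) Suppose the scheme also handles insertions from a finite universe $\mathcal X$, exactly and at the same cost, and $2^\ell\ge|\mathcal X|^{n+3}Q|\Theta|$. Build the tree from all edit sequences. The same proof gives (1) in both directions, and adding the two inequalities cancels $\Psi$. The learner is then $(3\lambda/w)$-TV-stable in the worst case, with a slack of $w$ edits.

### 5.2 Unlearning Guarantees

Stability of the transcript is sufficient for every protocol, with no dependence on the number of rounds. The proofs for this part are in Appendix B.

**Lemma 2.** `Rollback` transforms $P$ exactly into $P'$. With $\tau=\operatorname{TV}(P,P')$, its re-computation probability is at most
$$\min\{\tau\ln(e/\tau),\ 4h(P,P')\}.$$

**Theorem 2.** For every protocol $\mathcal A$, the pair (`Sub`, `Rollback`) is exact at both levels. Its model is distributed exactly as the output of $\mathcal A$ on the subsampled federation. For every dataset and every client $k$,
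$$\sum_{\text{samples } i\text{ of }k}\sigma_i^2\le\frac{12\gamma_S}{1-\gamma_S}\,C_\uparrow,\qquad\sum_{\text{clients }i}\sigma_i^2\le\frac{12\gamma_C}{1-\gamma_C}\,C_\downarrow .$$

**Remark 3.** Take $\gamma_S=\gamma_C=1/2$. By Cauchy–Schwarz, a uniformly random request causes re-computation with probability at most $\sqrt{12C_\uparrow/N}$ for samples and $\sqrt{12C_\downarrow/M}$ for clients. Also, at most $12C_\downarrow/\rho^2$ clients have $\sigma_i\ge\rho$, however large the federation is. In contrast, the verification in `FATS` re-computes whenever the target was used. Its re-computation probability is constant if a constant fraction of the data is used.

Subsampling alone can leave individual items influential [11]. `Select` removes these exceptions.

**Lemma 3.** For every $\varphi$, every integer $w\ge1$, every $D$ and every $i\in D$, the output distributions of `Select` satisfy
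$$h^2(\pi_D,\pi_{D-i})\le\frac{16\ln(4w|Y|)}{w}.$$

**Theorem 3.** For every memoryless protocol $\mathcal A$, the pair (`Sel`, `Rollback`) is exact at both levels. Each message is one that $\mathcal A$ would send, given the past broadcasts, after omitting at most $w_S$ local samples or $w_C$ current uploads. Every sample request and every client request satisfy, respectively,
$$\sigma_i\le16\sqrt{\frac{C_\uparrow+R\ln(4w_S)}{w_S}},\qquad\sigma_i\le16\sqrt{\frac{C_\downarrow+R\ln(4w_C)}{w_C}} .$$

**Remark 4.** Any accuracy guarantee of $\mathcal A$ that tolerates this many arbitrary omissions per round carries over to the learned and unlearned models. For example, omitting $w$ of $n$ vectors of norm at most $G$ moves their mean by at most $2Gw/n$.

### 5.3 Lower Bounds

The rate in Theorem 2 is nearly optimal among all schemes, including those that do not use stability. The proofs for this part are in Appendix C.

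**Theorem 4.** There is an absolute constant $K_1$ with the following property. For even $n$ and every integer $c$ with $K_1\lambda\le c\le n$, there are a task and an i.i.d. distribution of items for which both statements below hold. Costs are averaged over $n/2$ successive uniformly random deletions from $n$ random items.

(a) Theorem 2 gives a scheme in which the client holding the items uploads $c$ bits. It is correct with probability at least $3/4$ at each size, and its cost is $O(\sqrt{c/n})$.

(b) Every scheme that is correct with probability at least $3/4$ at each size has cost $\Omega(\sqrt{c/n}/\lambda)$.

Our last result shows that the square roots in the worst-case bounds are unavoidable.

**Theorem 5.** There is an absolute constant $K_2$ with the following property. Let $n$ be large, let $c\in[K_2\ln n,\,n]$ be an integer, and let $w=\lfloor n/10^4\rfloor$. There is a map $\varphi$ with at most $2^c$ values such that every learner with $\pi_D(Y_w(D))=1$ for all $D$ satisfies
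$$\max_{|D|=n,\ i\in D}\operatorname{TV}(\pi_D,\pi_{D-i})=\Omega\Big(\frac{\sqrt{c/n}}{\ln n}\Big).$$

**Remark 5.** Thus `Select` is optimal up to a logarithm at this slack. Now take $c=\lceil K_2\ln n\rceil$ and $\mathcal G(D)=\{\varphi(D)\}$. A scheme can fine-tune all $n^{O(1)}$ models during training and never query again. With slack a small constant times $n$, Theorem 1(a) gives amortized stability $\tilde O(1/n)$ over $n/2$ deletions. By Theorem 5 and Lemma 3, the best worst-case stability is $\tilde\Theta(1/\sqrt n)$. Hence Theorem 1(b) is tight up to logarithms, and worst-case TV-stability does not characterize the cost.

### 5.4 Unlearning Time and Space Overheads

`Sub` and `Sel` keep the rounds and message lengths of $\mathcal A$. Verification needs no communication, and a re-computation is a single partial run. The expected communication per request is therefore at most $\sigma_i$ times that of training, apart from announcing the request and the restart point. Each party stores only its data, its messages and any seeds.

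Local computation can be exponential, both for the conditionals $p_t$ and for the program in `Select`. `Extract` is also inefficient and serves only to establish necessity. Theorems 2 and 3 are useful when the holder sends fewer bits than it has items. Theorem 4 shows that a restriction of this kind is needed.

## 6 Conclusions

For exact unlearning that must survive black-box fine-tuning, TV-stability is necessary. Its amortized form characterizes the number of rounds, while its worst-case form can be off by a square root. Low communication suffices to obtain this stability for arbitrary losses. Our necessity theorem does not cover schemes that only have to return a stationary point, with no later stage. That case remains open, as does finding broad classes of protocols for which the local computations take polynomial time.

## A Omitted Proofs for Necessity

### A.1 Proof of Lemma 1

A node with $d(u)<1$ has $|u|<w$, which gives the statement on the support. A correct root belongs to every list, which gives the bound on $\mu_D(\bot)$.

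Let $\Lambda=\bigcup_{t<1}\Lambda_t$. Let $W$ be the set of models named in queries during the call $\mathcal L(D)$, so that $|W|\le Q$.

**Claim 1.** $\Pr(\Lambda\not\subseteq W)\le1/(w|\Theta|)$.

*Proof.* Fix $u$ with $|u|<w$, and consider training followed by the deletions in $u$. Define an ideal execution in which a query $(\theta,j,z)$ with $j\ge2$ returns nothing unless $z_{j-1}(\theta)$ was returned in an earlier round. Cut off each call after $Q$ queries.

In the ideal execution, a client's next query depends only on the coins, the keys returned in earlier rounds, and the keys returned to that client in the current round. The last of these have the opposite parity to the key it must supply. So it supplies a key that was not returned in an earlier round with probability at most $2^{-\ell}$. The same bound holds for the final output. Each client makes at most $wQ$ queries. Hence, except with probability $(2wQ+1)2^{-\ell}$, the two executions coincide and a correct output uses a returned key.

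If $\theta\notin W$, the ideal execution returns $z_j(\theta)$ no earlier than the $j$-th round after training. A correct output with $r(u)<R$ therefore has its model in $W$. There are at most $n^w$ sequences $u$, and $n^w(2wQ+1)2^{-\ell}\le1/(w|\Theta|)$. ∎

For a finite set $A$, let $H(A)=\sum_{j=1}^{|A|}1/j$. Let $U_A$ be uniform on $A$, with $U_\varnothing$ the point mass at $\bot$. For $A'\subseteq A\ne\varnothing$,
$$\operatorname{TV}(U_A,U_{A'})=\frac{|A|-|A'|}{|A|}\le H(A)-H(A').\tag{2}$$
The outer inequality also holds for $A=\varnothing$. Define $\Psi(D)=\mathbb E\int_0^1H(\Lambda_t)\,dt$. By Claim 1, $0\le\Psi\le1+\ln Q+1/w\le\lambda$.

Consider the subtree rooted at the child $i$. By exactness, this subtree and the keys have the same joint distribution as in `Extract`$(D-i,w)$. Denote its lists by $\Lambda'_t$ and their union over $t<1$ by $\Lambda'$. Put $s=\min\{1,d(i)\}$. Distances add along paths, so
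$$\Lambda'_t\subseteq\Lambda_{t+s}\qquad\text{for }0\le t<1-s.$$

Condition on the whole tree and pair the threshold $t$ in the subtree with $t+s$ modulo $1$ in the full tree. By (2), the conditional output distributions are at TV distance at most
$$s+\int_0^{1-s}\big(H(\Lambda_{t+s})-H(\Lambda'_t)\big)dt\le s+sH(\Lambda')+\int_0^1\big(H(\Lambda_t)-H(\Lambda'_t)\big)dt .$$
By Claim 1 for $D-i$, we have $\Pr(|\Lambda'|>Q)\le1/(w|\Theta|)$. Thus $\mathbb E[sH(\Lambda')]\le(1+\ln Q)\mathbb Es+1/w$. Also $\mathbb Es\le\rho(D,i)+1/w$. Taking expectations and using the convexity of TV proves (1). ∎

### A.2 Proof of Theorem 1

Since $\rho\le1/w$, inequality (1) gives
$$\operatorname{TV}(\mu_B,\mu_{B-i})\le3\lambda/w+\Psi(B)-\Psi(B-i).\tag{3}$$
Part (a) follows by telescoping.

For part (b), we average the distributions $\mu_B$ in a uniformly convex space, choosing the weights by a convex program that absorbs the potential. Set
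$$q=\ln(Qw)>2,\qquad\alpha=\frac q{q-1},\qquad m=\frac w8,$$
and write $\|\cdot\|$ for the $\ell_\alpha$ norm. We use the fact that $\frac12\|\cdot\|^2$ is $(\alpha-1)$-strongly convex with respect to this norm for $1<\alpha\le2$ [20]. It is also $1$-Lipschitz on the unit ball.

**Step 1: embedding.** Let $v_B=(\mu_B(\theta)^{1/\alpha})_{\theta\in\Theta}$, so that $\|v_B\|\le1$. For $a,b\ge0$ we have $|a^{1/\alpha}-b^{1/\alpha}|^\alpha\le|a-b|$. Since $w^{1/q}\le e$, we also have $x^{1/\alpha}\le e\max\{x,1/w\}$ for $x\ge0$. Applying these with $x=2\operatorname{TV}(\mu_B,\mu_{B-i})$ and using (3),
$$\|v_B-v_{B-i}\|\le6\operatorname{TV}(\mu_B,\mu_{B-i})+\frac3w\le\frac{20\lambda}{w}+6\Psi(B)-6\Psi(B-i).\tag{4}$$

**Step 2: the program.** For a probability vector $\beta$ on $\{B\subseteq D:|B|\ge n/2\}$, define
$$x(\beta)=\sum_B\beta_Bv_B,\qquad J_D(\beta)=\tfrac12\|x(\beta)\|^2+\sum_B\beta_B\Big(6\Psi(B)+\frac{7\lambda}{m}|D\setminus B|\Big).$$
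Let $\beta^D$ be a minimizer and let $x_D=x(\beta^D)$. Moving the weight of $B$ onto $D$ changes $J_D$ by at most $\beta_B(2+6\lambda-7\lambda|D\setminus B|/m)$. Since $\lambda\ge2$, it follows that $\beta^D$ is supported on sets with $|D\setminus B|\le m$.

**Step 3: the minimizer is stable.** Let $|D|\ge3n/4$ and $D'=D-i$. Push $\beta^D$ forward under $B\mapsto B\setminus\{i\}$. The result is admissible for $D'$ because $3n/4-m-1\ge n/2$. The number of omitted items does not increase, so (4) gives
$$\min J_{D'}\le\min J_D+20\lambda/w.$$
Also $J_D(\beta^{D'})=\min J_{D'}+56\lambda/w$. Strong convexity and the optimality of $\beta^D$ now yield
$$\frac{\alpha-1}{2}\|x_D-x_{D'}\|^2\le J_D(\beta^{D'})-J_D(\beta^D)\le\frac{76\lambda}{w}.$$
Hence $\|x_D-x_{D'}\|\le\sqrt{152\lambda q/w}$.

**Step 4: the minimizer is not small.** Fix any $D$ and any admissible $B$ with $|D\setminus B|\le m$. In the tree for $D$, fix a node $u$ that deletes $D\setminus B$. By exactness, $\mathbb E\,d(u)\le m(\rho+1/w)\le1/4$.

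Draw $\hat\theta\sim\mu_B$ from the subtree at $u$, using a threshold $t$. Each of the three events $\hat\theta=\bot$, $\ t+d(u)\ge1$ and $\Lambda\not\subseteq W$ has probability at most $1/4$. Outside them, $\hat\theta\in W$. With $g(\theta)=\Pr(\theta\in W)$, this gives
$$\langle v_B,g^{1/q}\rangle\ge\sum_\theta\min\{\mu_B(\theta),g(\theta)\}\ge\Pr(\hat\theta\in W)\ge\tfrac14 .$$
The vector $g$ does not depend on $B$, and $\|g^{1/q}\|_q\le Q^{1/q}\le e$. Averaging over $\beta^D$ and applying Hölder's inequality gives $\|x_D\|\ge1/(4e)$.

**Step 5: the learner.** Let $\hat x_D=x_D/\|x_D\|$ and $\pi_D(\theta)=\hat x_D(\theta)^\alpha$. By Step 2 and Lemma 1, $\pi_D$ is supported on $\mathcal G_{2w}(D)$. By Step 4, $\|\hat x_D-\hat x_{D'}\|\le8e\|x_D-x_{D'}\|$. For nonnegative unit vectors $x,x'$, the mean value theorem and Hölder's inequality give
$$\|x^\alpha-x'^\alpha\|_1\le\alpha\sum_\theta|x_\theta-x'_\theta|\max\{x_\theta,x'_\theta\}^{\alpha-1}\le4\|x-x'\|.$$
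Therefore $\operatorname{TV}(\pi_D,\pi_{D'})=O(\sqrt{\lambda q/w})=O(\ln(Qw)/\sqrt w)$. ∎

## B Omitted Proofs for Unlearning Analysis

### B.1 Proof of Lemma 2

Exactness is due to [13]; we include a proof for completeness. Say that the scan *reaches* $t$ if step 2 rejects and the scan does not stop at a position later than $t$.

We show by backward induction that, given $y_{\le t}$, it reaches $t$ with probability $1-a_t$. This holds for $t=T$. We have
$$\mathbb E[a_t\mid y_{<t}]=\sum_x\min\{p_t(x),a_{t-1}p'_t(x)\}=a_{t-1}-b_t.$$
So, given $y_{<t}$, the scan reaches $t$ with probability $1-a_{t-1}+b_t$. It therefore stops at $t$ with probability $b_t$ and reaches $t-1$ with probability $1-a_{t-1}$. In particular, it never reaches $0$.

Now suppose the first $t-1$ output messages have distribution $P'$. A prefix $y_{<t}$ is generated originally and kept with probability $a_{t-1}P(y_{<t})$. This case contributes
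$$P(y_{<t})\big[\min\{p_t,a_{t-1}p'_t\}+(a_{t-1}p'_t-p_t)_+\big](y_t)=a_{t-1}P(y_{<t})\,p'_t(y_t)$$
to the output probability of $y_{\le t}$. The remaining mass $P'(y_{<t})-a_{t-1}P(y_{<t})$ comes from an earlier restart and continues according to $p'_t$. The total is $P'(y_{\le t})$, which proves exactness.

For the cost, unroll the recursion to get $a_T=\min_{0\le s\le T}\prod_{t>s}p'_t(y_t)/p_t(y_t)$. Thus
$$\mathbb E_Pa_T=\sum_y\min_s\prod_{t\le s}p_t(y_t)\prod_{t>s}p'_t(y_t),$$
and the re-computation probability equals
$$\sigma(P,P'):=\mathbb E_{y\sim P'}\max_{0\le s\le T}\Big(1-\frac{P(y_{\le s})}{P'(y_{\le s})}\Big).\tag{5}$$

For $0<u<1$, let $E_u$ be the event that some prefix of positive $P'$-probability has ratio $P/P'\le1-u$. Decomposing by the first such prefix gives $P(E_u)\le(1-u)P'(E_u)$. Consequently
$$\tau\ge uP'(E_u),\qquad h\ge\sqrt{P'(E_u)}-\sqrt{P(E_u)}\ge\tfrac u2\sqrt{P'(E_u)}.$$
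Since $\sigma(P,P')=\int_0^1P'(E_u)\,du$, integrating $\min\{1,\tau/u\}$ and $\min\{1,4h^2/u^2\}$ gives the two bounds. These bounds on (5) hold for any pair of transcript distributions. ∎

### B.2 Proof of Theorem 2

The state consists of the data and the transcript, so exactness follows from Lemma 2. The statement about the model is immediate from Algorithm 2.

Fix a holder with sampling rate $\gamma$ that sends $C$ bits. Let $Z=(Z_i)$ be its independent inclusion indicators, and let $\mathbf y$ be the random transcript. By the conditional independence noted in Section 4.3, $I(Z;\mathbf y_t\mid \mathbf y_{<t})=0$ when another party speaks. Independence of the $Z_i$ and the chain rule give
$$\sum_iI(Z_i;\mathbf y)\le I(Z;\mathbf y)\le C\ln2 .$$

Fix $i$. Given $Z_i=0$, the transcript has distribution $P'$. Let $P^1$ be its distribution given $Z_i=1$, so that $P=(1-\gamma)P'+\gamma P^1$. By (5),
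$$\sigma_i=\gamma\,\sigma(P^1,P')\le4\gamma\,h(P^1,P').$$
On the other hand,
$$I(Z_i;\mathbf y)\ge\gamma h^2(P^1,P)+(1-\gamma)h^2(P',P)\ge\gamma(1-\gamma)h^2(P^1,P').$$
The last step uses $\gamma a^2+(1-\gamma)b^2\ge\gamma(1-\gamma)(a+b)^2$ and the triangle inequality. Thus $\sigma_i^2\le\frac{16\gamma}{1-\gamma}I(Z_i;\mathbf y)$. Summing over $i$ and using $16\ln2<12$ completes the proof. ∎

### B.3 Proof of Lemma 3

In this proof $\|\cdot\|$ is the Euclidean norm. The set $\mathcal K_D$ is nonempty, closed and convex, and it excludes $0$. Let $\tilde\pi_D=v_D^2/\|v_D\|^2$.

Since $u_B\ge u_{B\setminus\{i\}}$ coordinatewise,
$$e^{2\kappa}\mathcal K_{D-i}\subseteq\mathcal K_D\subseteq\mathcal K_{D-i}.$$
The first inclusion gives $\|v_D\|\le e^{2\kappa}\|v_{D-i}\|$. The second, with the optimality of $v_{D-i}$, gives $\langle v_D,v_{D-i}\rangle\ge\|v_{D-i}\|^2$. Hence $\sum\sqrt{\tilde\pi_D\tilde\pi_{D-i}}\ge e^{-2\kappa}$, and so $h^2(\tilde\pi_D,\tilde\pi_{D-i})\le4\kappa$.

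It remains to control the restriction to $Y_w(D)$. Put
$$v=e^{-\kappa|D|}v_D,\qquad\bar u_B=e^{-\kappa|B|}u_B,\qquad\varepsilon=e^{-\kappa w/2}=\frac1{2w|Y|}.$$
Then $\bar u_B\in[0,1]^Y$ and $\bar u_B(\varphi(B))=1$. The vector $v$ is the shortest nonnegative solution of
$$\langle v,\bar u_B\rangle\ge e^{-\kappa|D\setminus B|}\qquad(B\subseteq D).$$
Taking $B=D$ shows that $\|v\|_1\ge1$.

Let $v^\circ$ be $v$ with the coordinates outside $Y_w(D)$ set to zero. We check that $v^\circ+\varepsilon\|v\|_1\mathbf 1$ is also a solution. The added vector contributes at least $\varepsilon\|v\|_1$ to each constraint.

- If $|D\setminus B|>w/2$, this contribution alone meets the constraint.
- Otherwise $\bar u_B\le\varepsilon$ outside $Y_w(D)$, so the zeroed coordinates contributed at most $\varepsilon\|v\|_1$.

By minimality, $\|v\|\le\|v^\circ\|+\varepsilon|Y|\,\|v\|$. In particular $v^\circ\ne0$, and
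$$h^2(\tilde\pi_D,\pi_D)=2-2\|v^\circ\|/\|v\|\le1/w.$$
The same holds for $D-i$. By the triangle inequality,
$$h^2(\pi_D,\pi_{D-i})\le\big(2\sqrt\kappa+2/\sqrt w\big)^2\le8\kappa+\frac8w\le\frac{16\ln(4w|Y|)}{w}.\qquad∎$$

### B.4 Proof of Theorem 3

Condition on the stored seeds. Exactness follows from Lemma 2, and the statement about messages holds because `Select` returns an element of $Y_w(D)$.

Let the holder have slack $w$ and message lengths $c_1,\dots,c_R$ with sum at most $C$. By Lemma 3, at its $r$-th message and for every prefix, the two conditionals have squared Hellinger distance at most $\varepsilon_r=16\ln(4w2^{c_r})/w$. At all other messages they agree. Summing out the messages from last to first gives
$$\sum_y\sqrt{P(y)P'(y)}\ge\prod_r(1-\varepsilon_r/2)_+\ge1-\tfrac12\sum_r\varepsilon_r .$$
So $h^2(P,P')\le16(C+R\ln(4w))/w$, and Lemma 2 gives the bound. ∎

## C Omitted Proofs for Lower Bounds

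We use a standard anti-concentration bound, which follows from [21]. There is an absolute constant $K_0\ge1$ such that a sum $S_m$ of $m$ independent uniform signs satisfies
$$\Pr(S_m\ge t\sqrt m)\ge2^{-K_0t^2}\qquad\text{for }1\le t\le\sqrt m.\tag{6}$$

### C.1 Proof of Theorem 4

Let $|\Theta|=2^c$, and let the items be independent uniformly random functions $X_i:\Theta\to\{\pm1\}$. With $\eta=1/(16\sqrt{K_0})$, define
$$\mathcal G(D)=\Big\{\theta:\sum_{i\in D}X_i(\theta)\ge\eta\sqrt{cn}\Big\}.$$

(a) The client keeps each item with probability $1/2$ and uploads a model maximizing the sum over the kept items. That model is then fine-tuned.

For large $K_1$, at least $n/8$ items are kept with probability at least $0.99$. Apply (6) with $t^2=c/(8K_0)$. Each of the $2^c$ independent sums is at least $2\eta\sqrt{cn}$ with probability at least $2^{-c/8}$, so their maximum is this large with probability at least $0.99$. The other items add an independent centered sum of variance at most $n$. By Chebyshev's inequality, it is at least $-\eta\sqrt{cn}$ with probability at least $0.99$. This proves correctness.

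Fine-tuning is repeated only if `Rollback` rejects the upload. By Theorem 2, the cost is at most $\sqrt{24c/n}$.

(b) Apply Lemma 1 with $w=\lfloor\eta\sqrt{cn}/2\rfloor$, and set $X_i(\bot)=0$. For the current random dataset $D$ and $\theta\sim\mu_D$,
$$\mathbb E\sum_{i\in D}X_i(\theta)\ge\tfrac34\big(\eta\sqrt{cn}-w\big)\ge\tfrac38\eta\sqrt{cn}.$$
A model drawn from $\mu_{D-i}$ is independent of $X_i$, so $X_i$ has mean zero on it. Hence $\mathbb EX_i(\theta)\le2\,\mathbb E\operatorname{TV}(\mu_D,\mu_{D-i})$.

Each random deletion therefore has expected TV distance at least $\frac{3\eta}{16}\sqrt{c/n}$. Averaging (1) over the $n/2$ deletions shows that the average cost $\bar\rho$ satisfies
$$\frac{3\eta}{16}\sqrt{\frac cn}\le\lambda\bar\rho+\frac{\lambda+1}{w}+\frac{2\lambda}{n}.$$
The last two terms are $O(\lambda/c)\sqrt{c/n}$. For large $K_1$ they total at most half of the left side. ∎

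### C.2 Proof of Theorem 5

We construct a family of datasets in which every large subset of a member lies in only a few members. This lets the subset determine an output correlated with all of them. The family is also well connected under replacements of single items, which prevents a stable learner from keeping that correlation.

**Step 1: a labelled expander.** By [22], there are connected $14$-regular graphs of arbitrarily large girth whose second largest adjacency eigenvalue is at most $2\sqrt{13}$. Take one, $\Gamma=(V,E)$, of girth greater than $n$. Every $S\subseteq V$ with $|S|\le|V|/2$ has at least $\frac{14-2\sqrt{13}}2|S|\ge3|S|$ outgoing edges.

Properly color the edges with $15$ colors, using Vizing's theorem. Split $[n]$ into $15$ blocks of size at least $n/16$. Give each edge an independent uniform label from the block of its color. The set $E_j$ of edges with label $j$ is then a matching.

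A connected set of $n$ edges has at most $2w$ distinct labels with probability at most $2^n(32w/n)^n\le100^{-n}$. The line graph has degree $26$, so each edge lies in at most $(26e)^n\le71^n$ such sets. For large $n$, we have $e\cdot100^{-n}(n71^n+1)\le1$. By the Lovász local lemma, there is a labelling in which every connected set of $n$ edges has more than $2w$ labels. Together with the girth, this gives:

(∗) For every $A\subseteq[n]$ with $|A|\le2w$, the edges with labels in $A$ form a forest whose components have at most $n$ vertices.

Let $J=\{j:|E_j|\ge|E|/(2n)\}$. At least $|E|/2>|V|$ edges have labels in $J$, so they contain a cycle. By (∗), $|J|>2w$.

**Step 2: the datasets.** Fix $o\in V$. For $v\in V$, let $\mathcal F_v$ be the nonempty family of edge sets whose set of odd-degree vertices is $\{o\}\triangle\{v\}$. For $F\in\mathcal F=\bigcup_v\mathcal F_v$, define
$$D(F)=\{(j,F\cap E_j):j\in[n]\},\qquad x_j(F)=(-1)^{|F\cap E_j|}.$$
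For an edge $e=vv'$ with label $j$, the map $F\mapsto F\triangle\{e\}$ is a bijection from $\mathcal F_v$ to $\mathcal F_{v'}$. It replaces one item of $D(F)$ and flips only the sign $x_j$.

Suppose $F\in\mathcal F_v$ and $B\subseteq D(F)$ omits the items with labels in $A$, where $|A|\le w$. If also $B\subseteq D(F')$ with $F'\in\mathcal F_{v'}$, then $F\triangle F'$ lies in the forest from (∗). Its set of odd-degree vertices is $\{v\}\triangle\{v'\}$, so it is the path from $v$ to $v'$ in that forest. Hence there are at most $n$ such sets $F'$, and their sign vectors agree outside $A$.

**Step 3: the map $\varphi$.** Set $t^2=c/(10^5K_0)$. For large $K_2$ and $n$, we have $8\ln(2n)\le t^2\le w$. Call $a\in\{\pm1\}^J$ *good* for a set $B$ as in Step 2 if
$$\sum_{j\in J}a_jx_j(F')\ge\tfrac12t\sqrt w\qquad\text{for all }F'\in\mathcal F\text{ with }B\subseteq D(F').\tag{7}$$

Draw $a$ uniformly. The sum over $J\setminus A$ is the same for all these $F'$ and has more than $w$ terms. By (6), it is at least $t\sqrt w$ with probability at least $2^{-K_0t^2}\ge2^{-c/2}$. Each of the at most $n$ sums over $J\cap A$ is below $-t\sqrt w/2$ with probability at most $e^{-t^2/8}\le1/(2n)$, by Hoeffding's inequality. These sums are independent of the first one. So $a$ is good with probability at least $2^{-c/2-1}$.

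Condition (7) depends only on a list of at most $n$ sign vectors, and there are at most $2^{n^2}$ such conditions. Among $2^c$ independent draws, none satisfies a given condition with probability at most $\exp(-2^{c/2-1})\le e^{-n^2}$. Hence some set $Y$ of at most $2^c$ vectors contains a good vector for every $B$.

Let $\varphi(B)$ be such a vector, and define $\varphi$ arbitrarily in $Y$ on all other sets. Then every $a\in Y_w(D(F))$ satisfies $\sum_{j\in J}a_jx_j(F)\ge t\sqrt w/2$.

**Step 4: stability limits the correlation.** Let $\tau$ be the maximum in the theorem. Two datasets of size $n$ that differ by one replaced item have output distributions within TV distance $2\tau$. For $j\in J$ and $v\in V$, define
$$f_j(v)=\mathbb E_{F\sim\mathcal F_v}\,\mathbb E_{a\sim\pi_{D(F)}}[a_jx_j(F)],$$
with $F$ uniform. By Step 3, $\sum_{j\in J}f_j(v)\ge t\sqrt w/2$ for every $v$. The bijections in Step 2 give
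$$|f_j(v)-f_j(v')|\le4\tau\ \text{ for }vv'\in E\setminus E_j,\qquad|f_j(v)+f_j(v')|\le4\tau\ \text{ for }vv'\in E_j.\tag{8}$$

Fix $j\in J$. Since $E_j$ is a matching, every $S$ with $|S|\le|V|/2$ has at least $2|S|$ outgoing edges in $\Gamma-E_j$. Adding its neighbors in that graph thus enlarges it by a factor of at least $8/7$.

Let $m_j$ be a median of $f_j$. By (8), the $k$-step neighborhood of $\{f_j>m_j+4\tau k\}$ in $\Gamma-E_j$ lies inside $\{f_j>m_j\}$, which has at most $|V|/2$ vertices. The lower tail is symmetric. Therefore, for a uniform vertex $v$ and every integer $k\ge0$,
$$\Pr\big(|f_j(v)-m_j|>4\tau k\big)\le(7/8)^k .$$
In particular, $\mathbb E_v|f_j(v)-m_j|\le32\tau$.

Take $k=\lceil\log_{8/7}n\rceil$. At most $|V|/n$ vertices deviate from $m_j$ by more than $4\tau k$. The matching $E_j$ has at least $3.5|V|/n$ edges, so one of its edges avoids those vertices. The second inequality in (8) then gives $2|m_j|\le4\tau+8\tau k$. Thus $\mathbb E_vf_j(v)=O(\tau\ln n)$.

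Summing over $j\in J$ gives $t\sqrt w/2=O(n\tau\ln n)$. Since $t\sqrt w=\Omega(\sqrt{cn})$, we conclude that $\tau=\Omega(\sqrt{c/n}/\ln n)$. ∎
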